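# Measuring Mutual Dependence via Maximum Norm: A Dimension-Free Union Bound over Splits

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we determine what the Kac independence measure (KacIM) says about more than two random vectors. Split $m$ random vectors into two groups in several ways, so that every pair is separated at least once. We prove that their distance to mutual independence, in the maximum norm of characteristic functions, is at most an absolute constant times the sum of the KacIM values of the splits. No assumption is made on the distribution or the dimensions. Hence $\lceil\log_2 m\rceil$ fixed splits determine this distance within a factor $O(\log m)$, and so does one random split with probability at least $1/2$. The elementary bound loses a factor of order $m$, and we show that the logarithm cannot be removed. The inequality also holds for integral probability metrics generated by products of bounded real functions, including the Kolmogorov distance, for which it is again sharp.

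## 1 Introduction

Dependence measures are often used as losses that should make many variables independent, for example the coordinates of a learned representation. Such a loss never reaches zero exactly. It therefore matters whether a small value implies that the joint law is close to an independent one, and how this implication weakens as the number of variables grows.

Daniušis et al. (2022) introduced KacIM, the maximum norm of the difference between the joint characteristic function (CF) of two vectors and the product of their marginal CFs. They hypothesized that this norm reduces the curse of dimensionality, and supported this by simulation. They left the extension to multiple variables for future work.

We give such an extension and find its exact dependence on the number of variables. The main result is a union bound: up to an absolute constant, errors of independence across different splits only add.

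Section 2 reviews earlier work. Section 3 defines the measure, proves the union bound and discusses estimation. Section 4 shows that the bound is sharp, and Section 5 concludes.

## 2 Previous work

Mutual independence is usually measured by comparing a joint law with its marginals, through distribution functions (Blum et al., 1961), kernels (Pfister et al., 2018) or CFs (Böttcher et al., 2019). Another approach reduces it to two-group problems. Matteson and Tsay (2017) use $m-1$ nested splits, and Marrelec and Giron (2023) recover exact independence patterns from bipartitions.

Two stability theories are close to our question. The product test of Harrow and Montanaro (2013), analysed sharply by Beckey et al. (2026), shows that a unit tensor which nearly factorizes across a random split is close to a full product in Hilbert norm. Kalton and Roberts (1983) show that a nearly additive set function is close to an additive one; see also Chierichetti et al. (2015) and Feige et al. (2017). We compare both with our result in Section 3.6.

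### 2.1 Characteristic-function-based methods

Write $e_t(x)=e^{it^Tx}$ and $\phi_X(t)=\mathbb E e_t(X)$. Distance covariance (Székely et al., 2007) is a weighted $L^2$ norm of $\phi_{X,Y}-\phi_X\phi_Y$. KacIM, called the uniform Fourier dependence measure by Daniušis et al. (2025), is
$$
\kappa(X,Y)=\sup_{\alpha,\beta}|\phi_{X,Y}(\alpha,\beta)-\phi_X(\alpha)\phi_Y(\beta)|.
$$

**Motivation and connection to the previous work.** Suppose that $L$ splits separate $m=2^L$ variables, and that each has KacIM at most $\varepsilon$.

1.) Factorizing the CF repeatedly uses the $k$-th split $2^{k-1}$ times. The joint CF is therefore within $(2^L-1)\varepsilon$ of the product of its marginals. We know of no earlier general bound of smaller order in this norm, even when all splits are controlled.

2.) For the product of the marginals, this order cannot be improved (Section 4.2). Any improvement has to find a different product law. We find one with error $O(L\varepsilon)$.

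## 3 Proposed measure

Let $X=(X_1,\dots,X_m)$ have law $P$, where $m\ge2$ and $X_j\in\mathbb R^{d_j}$. Write $Pg=\int g\,dP$ and $[m]=\{1,\dots,m\}$. For each $j$ fix a family $\mathcal F_j$ of measurable functions, bounded in modulus by $1$ and containing the constant $1$.

A *test function* is a tuple $f\in\mathcal F=\prod_j\mathcal F_j$. We put $f_I(x)=\prod_{j\in I}f_j(x_j)$ and abbreviate $f_{[m]}$ to $f$. Define
$$
\|P-Q\|_{\mathcal F}=\sup_f|Pf-Qf|,\qquad
\kappa_I(P)=\sup_f|Pf-Pf_I\,Pf_{I^c}|,
$$
$$
\delta(P)=\inf_{Q=Q_1\otimes\dots\otimes Q_m}\|P-Q\|_{\mathcal F},
$$
where the $Q_j$ are probability measures. We consider two cases.

- **(F)** $\mathcal F_j=\{e_t:t\in T_j\}$, where $0\in T_j=-T_j\subseteq\mathbb R^{d_j}$, and $P$ is arbitrary. If all $T_j=\mathbb R^{d_j}$, then $\kappa_I=\kappa(X_I,X_{I^c})$ is KacIM.
- **(R)** The functions are real, and $P$ is a $\|\cdot\|_{\mathcal F}$-limit of finitely supported laws. Indicators of lower orthants give the Kolmogorov distance, and every $P$ then qualifies by the Glivenko–Cantelli theorem.

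Sets $I_1,\dots,I_L\subseteq[m]$ are *separating* if, for any two distinct indices, some $I_k$ contains exactly one of them.

**Theorem 1.** *There is an absolute constant $C$ such that, in cases (F) and (R), every separating family satisfies*
$$
\boxed{\ \delta(P)\le C\sum_{k=1}^L\kappa_{I_k}(P).\ }
$$

To obtain a dependence measure, take $L=\lceil\log_2m\rceil$ and let $I_k$ consist of those $j$ for which the $k$-th binary digit of $j-1$ is $1$. No smaller family is separating. For these splits define
$$
\kappa_\Sigma(P)=\sum_{k=1}^L\kappa_{I_k}(P).
$$

**Corollary 1.** *With $L=\lceil\log_2m\rceil$, the following hold.*

1. $\kappa_\Sigma/(3L)\le\delta\le C\kappa_\Sigma$.
2. $\kappa_J\le3C\kappa_\Sigma$ *for every* $J\subseteq[m]$.
3. *At least half of all sets $I\subseteq[m]$ satisfy* $\kappa_I/3\le\delta\le5CL\,\kappa_I$.

*Proof.* Since test functions are bounded by $1$,
$$
|\kappa_I(P)-\kappa_I(P')|\le3\|P-P'\|_{\mathcal F},\qquad
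|\delta(P)-\delta(P')|\le\|P-P'\|_{\mathcal F}. \tag{1}
$$
Thus $\kappa_I\le3\delta$, and Properties 1 and 2 follow from Theorem 1.

For Property 3, let $J$ maximize $\kappa_J$ and put $I'=I\triangle J$. Let $\Pi$ be the product of $Pf_A$ over the four cells $A$ cut out by $I$ and $I'$. Cutting first by $I$ and then by $I'$ gives $|Pf-\Pi|\le\kappa_I+2\kappa_{I'}$. Cutting $J$ and $J^c$ by $I$ gives $|Pf_JPf_{J^c}-\Pi|\le2\kappa_I$. Hence $\kappa_J\le5\max(\kappa_I,\kappa_{I'})$. Since $I\mapsto I'$ is a bijection and $\delta\le CL\kappa_J$, the claim follows. ∎

Sections 3.1–3.4 prove Theorem 1. We show that, near a product law $Q$, the difference $P-Q$ acts almost like a first-order perturbation of $Q$. We then show that this perturbation almost respects positivity. If $Q$ is a best product approximation, such a perturbation must be small.

Throughout the proof, $O(\cdot)$ hides only absolute constants.

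### 3.1 Reduction to finitely many test functions

In the *finite model* every $\mathcal F_j$ is finite. In case (F), $X_j$ takes values in a torus, and $\mathcal F_j$ is a set of characters that contains $1$ and is closed under conjugation. In case (R), $X_j$ takes values in a finite set.

**Lemma 1.** *It suffices to prove Theorem 1 in the finite model.*

*Proof.* In case (R), (1) lets us assume that $P$ has finite support. Restrict each $\mathcal F_j$ to the support of $X_j$, and replace it by a finite subset that contains $1$ and is an $h$-net in the maximum norm. This increases no $\kappa_I$, and lowers distances between laws on the product of the supports by at most $2mh$. Let $h\to0$.

In case (F), put $\omega(h)=\sup_{\|t-t'\|_\infty\le h}|\phi_X(t)-\phi_X(t')|$, which tends to $0$ with $h$. Let $T_j^h$ consist of the points of $h\mathbb Z^{d_j}$ within maximum-norm distance $h$ of a point of $T_j$. Replacing every $T_j$ by $T_j^h$ raises each $\kappa_I$ by at most $3\omega(h)$.

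The new test functions are characters of the tori obtained by reducing coordinates modulo $2\pi/h$. Apply the finite model to finite symmetric sets increasing to $T_j^h$, and take a weak subsequential limit. This gives a product law $Q$ on the tori with
$$
|\phi_X(t)-Qe_t|\le C\sum_k\big(\kappa_{I_k}+3\omega(h)\big)\qquad\text{for }t\in\prod_jT_j^h.
$$

For real $x$, let $g_x$ be the piecewise linear interpolant of $t\mapsto e^{itx}$ at the nodes $h\mathbb Z$. The $h$-periodic function $g_x(t)e^{-itx}$ has Fourier coefficients $\operatorname{sinc}^2(hx/2+\pi n)$, $n\in\mathbb Z$. So $g_x$ is the CF of a probability law, and it depends only on $x$ modulo $2\pi/h$.

Draw a point from $Q$, and independently replace each coordinate $x$ by a draw from this law. The result is a product law on $\prod_j\mathbb R^{d_j}$. Its CF at $t$ is a convex combination of the values $Qe_{t'}$ at the vertices $t'$ of a lattice cube containing $t$. For $t\in\prod_jT_j$, these vertices lie in $\prod_jT_j^h$. The additional error is therefore at most $\omega(h)$. Let $h\to0$. ∎

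We now work in the finite model. Put $\varepsilon_k=\kappa_{I_k}$ and $\varepsilon=\sum_k\varepsilon_k$, and order the splits so that
$$
\varepsilon_1\le\dots\le\varepsilon_L.
$$
Let $\mathcal A_k$ be the partition of $[m]$ generated by $I_1,\dots,I_k$, and call its cells *atoms*. Thus $\mathcal A_0=\{[m]\}$, and $\mathcal A_L$ consists of singletons. Number the variables in the lexicographic order of the strings $(\mathbf 1_{j\in I_k})_{k\le L}$.

**Lemma 2.** *Every initial segment $J=\{1,\dots,n\}$ satisfies $\kappa_J\le3\varepsilon$.*

*Proof.* Let $A_k\in\mathcal A_k$ contain $n$. Put $B_k=A_{k-1}\setminus A_k$ for $1\le k\le L$, and $B_{L+1}=\{n\}$. Splitting off these sets in turn uses each split once, so $|Pf-\prod_kPf_{B_k}|\le\varepsilon$ for every test function. By the choice of order, each $B_k$ lies in $J$ or in $J^c$. Apply the inequality to $f$, $f_J$ and $f_{J^c}$. ∎

### 3.2 Linearization

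Set $K=47$ and $\rho_0=e^{-4K}/10$. Fix a product law $Q$ with
$$
\rho:=\|P-Q\|_{\mathcal F}\le\rho_0,\qquad\text{and put}\qquad\eta:=\varepsilon+\rho^2.
$$
Let $E_j$ be the span of $\mathcal F_j$, over $\mathbb C$ in case (F) and over $\mathbb R$ in case (R). Give it the norm
$$
\|u\|=\min\Big\{\sum_{g\in\mathcal F_j}|a_g|:u=\sum_{g\in\mathcal F_j}a_gg\Big\}\ge\sup|u|.
$$
Let $V$ be the space of tuples $v\in\prod_jE_j$ with $Q_jv_j=0$ for all $j$. Let $v^I$ agree with $v$ on $I$ and vanish elsewhere. Define
$$
\Phi(v)=P\prod_j(1+v_j),\qquad s(v)=\sum_j(\|1+v_j\|-1),\qquad D=\{v\in V:s(v)\le K\}.
$$
Every summand of $s$ is nonnegative, so
$$
1+s(v)\le\prod_j\|1+v_j\|\le e^{s(v)}. \tag{2}
$$
The set $D$ is compact and convex, and contains $0$. Expanding each $1+v_j$ in elements of $\mathcal F_j$ gives
$$
|\Phi(v)|\le e^{s(v)},\qquad
|\Phi(v)-1|\le\rho e^{s(v)},\qquad
|\Phi(v)-\Phi(v^I)\Phi(v^{I^c})|\le\kappa_Ie^{s(v)}. \tag{3}
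$$

**Lemma 3.** *For every probability measure $\mu$ on $D$,*
$$
\int\Phi\,d\mu=\Phi\Big(\int v\,d\mu\Big)+O(\eta).
$$

*Proof.* By weak approximation we may assume that $\mu$ has finite support. We will make the coordinates of $v$ independent one split at a time, while tracking a logarithm of $\Phi$.

*Step 1: the logarithm.* Call $v$ *light* if $s(v)\le4K$. Then $|\Phi(v)-1|\le1/10$, and the principal logarithm $\lambda(v)=\log\Phi(v)$ is $O(\rho)$. Restrictions of light tuples are light. By (3) and the ordering of the splits,
$$
\lambda(v)=\lambda(v^{I_i})+\lambda(v^{I_i^c})+O(\varepsilon_k)\qquad(v\text{ light},\ i\le k). \tag{4}
$$

A *$k$-partition* is obtained from $\{[m]\}$ by repeatedly cutting one cell into two nonempty parts with one of $I_1,\dots,I_k$. It is *admissible* for $v$ if $v^B$ is light for every cell $B$. When an admissible $k$-partition exists, fix one with the least number $r_k(v)$ of cells, and put
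$$
\Lambda_k(v)=\sum_B\lambda(v^B).
$$

Two admissible $k$-partitions with at most $r$ cells give sums that differ by $O(r^2\varepsilon_k)$. Indeed, performing the cuts of either partition on every cell of the other reaches their common refinement with at most $r^2$ uses of (4).

A partition admissible for $v$ is also admissible for $v^{I_k}$ and $v^{I_k^c}$. Applying (4) to each cell, we conclude that every admissible $k$-partition with $r$ cells satisfies
$$
\sum_B\lambda(v^B)=\Lambda_k(v^{I_k})+\Lambda_k(v^{I_k^c})+O(r^2\varepsilon_k). \tag{5}
$$

*Step 2: resampling.* For each atom $A\in\mathcal A_k$, draw an independent sample from $\mu$ and keep its coordinates in $A$. Let $\mu_k$ be the law of the assembled tuple $v$. Then $\mu_0=\mu$, the coordinates are independent under $\mu_L$, and $\mathcal A_k$ is admissible $\mu_k$-almost surely. We claim that
$$
\int e^{2s}\,d\mu_k=O(1),\qquad\int r_k^4\,d\mu_k=O(1). \tag{6}
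$$

The variables $Y_A=s(v^A)/K$ are independent, lie in $[0,1]$, and have total mean at most $1$. For any $Y\in[0,1]$, convexity gives $\mathbb Ee^{cY}\le\exp((e^c-1)\mathbb EY)$. Taking $c=2K$ proves the first bound.

For the second, put $S_n=\sum_AY_A\mathbf 1_{Y_A\le1/n}$. The same inequality, applied with $c=1$ to the summands of $nS_n$, gives $\mathbb Ee^{nS_n}\le e^{2n}$. Hence
$$
\Pr(S_n>3)\le e^{-n},\qquad\Pr(S_1>n)\le e^{2-n}.
$$
Call an atom *large* if $Y_A>1/n$. Outside these two events there are at most $n^2$ large atoms, and the others contribute at most $3K$ to $s(v)$.

Starting from $\{[m]\}$, whenever a cell contains two large atoms, cut it by one of $I_1,\dots,I_k$ that separates them. The process ends with at most $n^2$ cells, each having $s(v^B)\le K+3K$. Thus $\Pr(r_k>n^2)\le9e^{-n}$ for all $n$, which proves (6).

*Step 3: telescoping.* The tuple $v^{I_k}$ has the same law under $\mu_{k-1}$ and $\mu_k$: in both cases it consists of independent $\mu$-samples on the sets $A\cap I_k$, $A\in\mathcal A_{k-1}$. The same holds for $v^{I_k^c}$.

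Apply (5) to the partition defining $\Lambda_{k-1}$ under $\mu_{k-1}$, and to the partition defining $\Lambda_k$ under $\mu_k$. By (6),
$$
\int\Lambda_{k-1}\,d\mu_{k-1}-\int\Lambda_k\,d\mu_k=O(\varepsilon_k).
$$
Summing over $k$ gives $\int\Lambda_0\,d\mu_0=\int\Lambda_L\,d\mu_L+O(\varepsilon)$.

*Step 4: removing the logarithm.* Let $k\in\{0,L\}$. By (3), each cut changes $\prod_B\Phi(v^B)$ by at most $\varepsilon e^{s(v)}$. Therefore
$$
|\Phi-e^{\Lambda_k}|\le r_k\varepsilon e^s,\qquad|e^{\Lambda_k}|\le e^s,\qquad\Lambda_k=O(r_k\rho).
$$
Since $|e^z-1-z|\le|z|^2\max(1,|e^z|)$, we obtain $\Phi=1+\Lambda_k+O(\eta r_k^2e^s)$. By (6) and the Cauchy–Schwarz inequality, the error has $\mu_k$-mean $O(\eta)$.

Hence $\int\Phi\,d\mu=\int\Phi\,d\mu_L+O(\eta)$. Finally, $\Phi$ is affine in each coordinate, so $\int\Phi\,d\mu_L=\Phi(\int v\,d\mu)$. ∎

**Lemma 4.** *There is a linear functional $\ell$ on $V$, complex-linear in case (F), with $\ell(\bar v)=\overline{\ell(v)}$ and*
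$$
\Phi(v)=1+\ell(v)+O(\eta)\qquad(v\in D). \tag{7}
$$

*Proof.* Put $R=\Phi-1$. By the Hahn–Banach and Riesz theorems, (7) holds for some linear $\ell$ if $\int R\,d\sigma=O(\eta)$ for every measure $\sigma$ on $D$ of total variation at most $1$ with $\int v\,d\sigma=0$. Here $\sigma$ is complex in case (F) and real in case (R).

Write $\sigma=\sigma_1-\sigma_2+i(\sigma_3-\sigma_4)$, with positive measures of mass at most $1$. Complete each to a probability measure by adding mass at $0$, where $R$ vanishes. Their barycentres $y_1,\dots,y_4$ lie in $D$, and Lemma 3 gives
$$
\int R\,d\sigma=A+iB+O(\eta),\qquad A=R(y_1)-R(y_2),\quad B=R(y_3)-R(y_4).
$$
In case (R) we have $y_1=y_2$ and $y_3=y_4=0$, so $A=B=0$.

In case (F), put $b=y_1-y_2$ and $c=(y_1+y_2+y_3+y_4)/4$. Then $y_3-y_4=ib$. For $|z|=1/4$, the point $c+zb$ is the convex combination of $y_1,\dots,y_4$ with weights $\frac14\pm\operatorname{Re}z$ and $\frac14\pm\operatorname{Im}z$. By Lemma 3,
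$$
R(c+zb)=\tfrac14\sum_nR(y_n)+A\operatorname{Re}z+B\operatorname{Im}z+O(\eta).
$$
The left side is a polynomial in $z$. Multiplying by $z$ and averaging over the circle gives $0=(A+iB)/32+O(\eta)$, as required.

Finally, $D$ is closed under conjugation and $R(\bar v)=\overline{R(v)}$. We may therefore replace $\ell(v)$ by $\frac12\big(\ell(v)+\overline{\ell(\bar v)}\big)$. ∎

Write $\ell(v)=\sum_j\ell_j(v_j)$, and extend $\ell_j$ to $E_j$ by setting $\ell_j(1)=0$.

### 3.3 Positivity

If $p_j\ge0$ and $Q_jp_j=0$, no perturbation of $Q_j$ within the probability measures can lower the integral of $p_j$. The functional $\ell$ nearly shares this property.

**Lemma 5.** *Let $p\in V$ have $p_j\ge0$ everywhere for all $j$. Then $\ell(p)\ge-O(\eta)$ under either of the following conditions.*

1. *Case (R): $p=v-v'$ with $v,v'\in D$.*
2. *Case (F): $p_j=\sum_ta_{j,t}e_t$, with $\|p_j\|\le1/2$ for all $j$ and*
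$$
N(p):=\sum_j\sum_t|a_{j,t}|\,(1-|Q_je_t|^2)\le\tfrac12.
$$

*Proof.* In case (R), put $\theta=1/(K+2)$. Then $0\le1+\theta v'_j\le1+\theta v_j$ pointwise, so $\Phi(\theta v')\le\Phi(\theta v)$. Apply (7).

In case (F), for a point $x^0$ define
$$
g_j(x)=\sum_t|a_{j,t}|\big(1-\operatorname{Re}e_t(x-x_j^0)\big)\in[0,1],\qquad\gamma_j=Q_jg_j.
$$
If $x^0$ is drawn from $Q$, then all $p_j(x_j^0)$ vanish almost surely, and $\mathbb E\sum_j\gamma_j=N(p)$. Fix $x^0$ with all $p_j(x_j^0)=0$ and $\sum_j\gamma_j\le1/2$. Moving the origin to $x^0$ multiplies characters by constants of modulus one and changes no norm. So assume $x^0=0$.

Let $\check p_j(x)=p_j(-x)$. Since $a_{j,-t}=\overline{a_{j,t}}$ and $\sum_ta_{j,t}=0$,
$$
0\le\check p_j\le p_j+\check p_j=2\sum_t\operatorname{Re}(a_{j,t})(\operatorname{Re}e_t-1)\le2g_j.
$$
Thus $\beta_j:=\frac12Q_j\check p_j$ lies in $[0,\gamma_j]$. For $|\zeta|=1$ define
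$$
h_j^\zeta=1-g_j+\frac{1-\gamma_j}{2}\big(\zeta\check p_j+\zeta^{-1}p_j\big). \tag{8}
$$
Its expansion in characters is
$$
h_j^\zeta=1-\|p_j\|+\sum_t\Big(|a_{j,t}|+(1-\gamma_j)\operatorname{Re}(\bar\zeta a_{j,t})\Big)e_t.
$$
All coefficients are nonnegative, so $\|h_j^\zeta\|=h_j^\zeta(0)=1$. Because $Q_jp_j=0$,
$$
q_j(\zeta):=Q_jh_j^\zeta=(1-\gamma_j)(1+\beta_j\zeta)
$$
is a polynomial in $\zeta$. The product $H=\prod_jq_j$ satisfies $H(0)\ge1/2$, and $1/4\le|H|\le1$ on the unit circle.

By (2), the tuple $v_j=h_j^\zeta/q_j(\zeta)-1$ has $s(v)\le3$. Applying (7) to it and multiplying by $H(\zeta)$ gives
$$
P\prod_jh_j^\zeta=H(\zeta)+\sum_j\ell_j(h_j^\zeta)\prod_{k\ne j}q_k(\zeta)+O(\eta).
$$
Take the coefficient of $\zeta^{-1}$ by integrating over the circle. On the left it is nonnegative, since (8) is a Laurent polynomial in $\zeta$ whose coefficients are nonnegative functions. On the right it equals $\frac12H(0)\ell(p)+O(\eta)$. ∎

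### 3.4 The best product approximation

In the finite model, compactness provides a product law $Q$ with $\rho=\delta(P)$.

**Lemma 6.** *There is an absolute constant $C_1$ such that $\delta\le\rho_0$ implies $\delta\le C_1(\varepsilon+\delta^2)$.*

*Proof.* Take this optimal $Q$. We may assume $\delta>12\varepsilon$. Call a test function $f$ *active* if $|Pf-Qf|=\delta$. Define $\partial f\in V$ by
$$
(\partial f)_j=(f_j-Q_jf_j)\prod_{k\ne j}Q_kf_k.
$$

*Step 1: linearizing the active errors.* Let $f$ be active. If an initial segment $J$ had both $|Qf_J|\le1/4$ and $|Qf_{J^c}|\le1/4$, Lemma 2 would give
$$
|Pf-Qf|\le3\varepsilon+\delta/2+\delta^2<\delta,
$$
a contradiction. It follows that there is an index $n$ for which
$$
w:=\prod_{j\ne n}Q_jf_j\quad\text{satisfies}\quad|w|\ge1/16.
$$
Indeed, take the first $n$ with $|Qf_{\{1,\dots,n\}}|\le1/4$, or any $n$ if there is none. Using $1-x^2\le-2\ln x$, we also get
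$$
\sum_j(1-|Q_jf_j|^2)\le1+2\ln16<7. \tag{9}
$$

Put $q=Q_nf_n$. Define $u,u'\in V$ by
$$
u_j=u'_j=\frac{f_j}{Q_jf_j}-1\quad(j\ne n),\qquad u_n=f_n-q,\qquad u'_n=0.
$$
By (2), both have $s\le3\cdot16-1=K$, so both lie in $D$. Direct expansion gives
$$
\partial f=wu+w(q-1)u',\qquad Pf-Qf=w(\Phi(u)-1)+w(q-1)(\Phi(u')-1). \tag{10}
$$
Hence, by (7),
$$
Pf-Qf=\ell(\partial f)+O(\eta). \tag{11}
$$

*Step 2: optimality.* For active $f$ choose $|\omega_f|=1$ with $\omega_f(Pf-Qf)=\delta$. Given probability measures $Q'_j$, replace every $Q_j$ by $(1-\tau)Q_j+\tau Q'_j$. At $\tau=0$, the error $|Pf-Qf|$ decreases at the rate
$$
\sum_jQ'_j\operatorname{Re}\big(\omega_f(\partial f)_j\big).
$$
As the $Q'_j$ vary, the vectors of these rates, indexed by active $f$, form a convex set. This set misses the open positive orthant, since $Q$ is optimal and $\mathcal F$ is finite. By separation, there is a probability vector $(\pi_f)$ whose inner product with every vector of rates is nonpositive. Put
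$$
p=-\sum_f\pi_f\operatorname{Re}(\omega_f\,\partial f)\in V.
$$
Taking $Q'_j$ to be a point mass and $Q'_k=Q_k$ for $k\ne j$ shows that $p_j\ge0$ everywhere. By (11),
$$
\ell(p)=-\delta+O(\eta). \tag{12}
$$

*Step 3: positivity.* In case (R), (10) expresses $p$ as a linear combination of points of $D$, with coefficients of total modulus at most $3$. Since $D$ is convex and contains $0$, Lemma 5 applies to $p/3$.

In case (F), $\|p_j\|\le2$. The expression $N$ is a seminorm that ignores constants and is invariant under conjugation, so (9) gives $N(p)\le7$. Lemma 5 applies to $p/14$.

In both cases $\ell(p)\ge-O(\eta)$. Together with (12), this gives $\delta=O(\eta)$. ∎

*Proof of Theorem 1.* Put $c=\min(\rho_0,1/(2C_1))$. If $(2C_1+3)\varepsilon>c$, the result follows from $\delta\le2$. Assume otherwise.

Let $\delta_n$ be the distance to independence of $(X_1,\dots,X_n)$. We show by induction that $\delta_n\le2C_1\varepsilon$, starting from $\delta_1=0$. Tensor an optimal law for the first $n$ variables with the law of $X_{n+1}$. By Lemma 2,
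$$
\delta_{n+1}\le\delta_n+3\varepsilon\le c.
$$
The sets $I_k\cap[n+1]$ separate the first $n+1$ variables, and their $\kappa$-values sum to at most $\varepsilon$. Lemma 6 therefore gives $\delta_{n+1}\le C_1\varepsilon+\delta_{n+1}/2$. This completes the induction, and Lemma 1 gives the general case. ∎

### 3.5 Estimation

For an empirical law $P_n$, the statistic $\kappa_\Sigma(P_n)$ is a sum of $L=\lceil\log_2m\rceil$ two-variable estimators. Evaluating it requires no search over product laws.

**Corollary 2.** *In case (F), let $T_j=[-M,M]^{d_j}$, $d=\sum_jd_j$, and $\mathbb E\|X\|_1\le b$ with $b>0$. Let $P_n$ be the empirical law of $n$ independent observations, after a fraction at most $\tau$ of them has been replaced arbitrarily. With probability at least $1-\alpha$,*
$$
\frac{\kappa_\Sigma(P_n)}{3L}-\xi_n\le\delta(P)\le C\kappa_\Sigma(P_n)+\xi_n,
$$
*where*
$$
\xi_n=2\sqrt{\frac{d\ln(2+2Mbn/\alpha)+\ln(8/\alpha)}{n}}+\frac3n+2\tau.
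$$

*Proof.* Let $\phi_n$ be the empirical CF before replacement. By Markov's inequality, with probability at least $1-\alpha/2$ the function $\phi_n-\phi_X$ is $3b/\alpha$-Lipschitz in the maximum norm. A grid of mesh at most $\alpha/(bn)$ in $[-M,M]^d$ needs at most $(2+2Mbn/\alpha)^d$ points. At each point, Hoeffding's inequality gives $\Pr(|\phi_n-\phi_X|>x)\le4e^{-nx^2/4}$. Replacement changes the empirical CF by at most $2\tau$.

A union bound yields $\|P_n-P\|_{\mathcal F}\le\xi_n$ with probability at least $1-\alpha$. Apply Corollary 1 to $P_n$, and then use (1). ∎

### 3.6 Comparison to the related approaches

**Product tests.** Applied to square roots of densities, the theorem of Harrow and Montanaro (2013) concerns Hellinger distance, with an error averaged over all splits. Theorem 1 needs only a separating family, and its hypothesis on each split is much weaker.

For example, let $m$ be a large power of two, and take the empirical law of $m^2$ samples of $m$ independent fair bits. By periodicity and the proof of Corollary 2, with high probability all splits have KacIM $O(\sqrt{\log m/m})$. Yet, with high probability, the sample points are distinct on each half of every binary split, so each half determines the other.

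**Nearly additive set functions.** The theorem of Kalton and Roberts (1983) assumes approximate additivity for all pairs of disjoint sets. Applied to logarithms of a CF, it treats one frequency at a time, and only where the CF is bounded away from zero. It does not produce one probability law valid at all frequencies.

**Origins of the method.** Duality between measures with equal marginals is used in the theory of nearly additive functions, notably by Chierichetti et al. (2015). The resampling in Lemma 3 is a form of genetic recombination (Rabani et al., 1998). Alternating a crude extension with error reduction, as in the final induction, resembles the strategy of Kitaev (2024).

## 4 Examples

### 4.1 The logarithm is necessary

**Theorem 2.** *Consider either the maximum norm of CFs or the Kolmogorov distance. For every $m\ge4$ and $0<\varepsilon\le1/2$, there is a law $P$ on $\mathbb R^m$ with*
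$$
\max_{I\subseteq[m]}\kappa_I(P)\le\varepsilon,\qquad\delta(P)\ge\tfrac1{27}\min(1,\varepsilon\ln m).
$$

The examples are classical mixtures over positive stable laws (see Marshall and Olkin, 1988). Producing a logarithmic defect by perturbing an exponent is familiar from Kalton and Peck (1979).

*Proof.* Put $k=\lfloor\sqrt m\rfloor$ and $\theta=1-\varepsilon$. Arrange $k^2$ variables in a square array, and set the others to zero. Let $Z_1,\dots,Z_k$ be independent positive stable variables with $\mathbb Ee^{-yZ_a}=e^{-y^\theta}$.

For CFs, take $X_{ab}=\sqrt{2Z_a}\,G_{ab}$ with independent standard Gaussians $G_{ab}$. Associate $y=t^2$ with the factor $e_t$.

For the Kolmogorov distance, take $X_{ab}=U_{ab}^{1/Z_a}$ with independent uniform variables $U_{ab}$ on $[0,1]$. Associate $y=-\ln\min(x,1)$ with $\mathbf 1_{(-\infty,x]}$ for $x>0$, and $y=0$ with the constant $1$. Thresholds $x\le0$ contribute nothing to $\kappa_I$.

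In both cases, conditioning on the $Z_a$ gives
$$
Pf=e^{-F(y)},\qquad F(y)=\sum_a\Big(\sum_by_{ab}\Big)^\theta.
$$
For $u,v\ge0$ we have $(u+v)^\theta\le u^\theta+v^\theta\le2^\varepsilon(u+v)^\theta$. Hence $F(y)\le F(y^I)+F(y^{I^c})\le2^\varepsilon F(y)$ for every $I$, and
$$
\kappa_I\le\sup_{x\ge0}\big(e^{-x}-e^{-2^\varepsilon x}\big)\le2^\varepsilon-1\le\varepsilon.
$$

Now fix a test function with all $y_{ab}=1/k$. Its restriction to a row has expectation $e^{-1}$, and its restriction to a column has expectation $e^{-k^\varepsilon}$.

Under any product law $Q$, the product of the $k$ row expectations equals the product of the $k$ column expectations. Some row $A$ and column $B$ therefore satisfy $|Qf_A|\le|Qf_B|$. Consequently
$$
2\|P-Q\|_{\mathcal F}\ge e^{-1}-e^{-k^\varepsilon}\ge e^{-1}\big(1-e^{-\varepsilon\ln k}\big)\ge\tfrac29\min(1,\varepsilon\ln k).
$$
Since $m\le k^3$, the result follows. ∎

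Together, Theorems 1 and 2 show that in both norms, for $m\ge4$ and $0<\varepsilon\le1/2$,
$$
\sup\{\delta(P):\kappa_I(P)\le\varepsilon\text{ for all }I\in\mathcal I\}\asymp\min(1,\varepsilon\log m).
$$
This holds whether $\mathcal I$ contains all subsets of $[m]$ or only the $\lceil\log_2m\rceil$ binary splits. In particular, the sum in Theorem 1 cannot be replaced by a maximum, or by any $\ell^p$ norm with $p>1$.

### 4.2 The product of the marginals does not work

Let $m$ be even, and put $X_1=\dots=X_m=\pi B$, where $B$ is Bernoulli with parameter $1/m$. The point mass at zero is a product law whose CF is within $2/m$ of $\phi_X$. Thus every $\kappa_I$ is at most $6/m$.

At $t=(1,\dots,1)$, however,
$$
\phi_X(t)-\prod_j\phi_{X_j}(t_j)=1-(1-2/m)^m\ge1-e^{-2}.
$$
So the direct extension $\|\phi_X-\prod_j\phi_{X_j}\|_\infty$ of KacIM can exceed the distance to independence by a factor of order $m$.

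## 5 Conclusion

**Results.** The distance to mutual independence is at most an absolute constant times the sum of the KacIM values over any separating family of splits. The smallest such family determines this distance within a factor $O(\log m)$. Assuming the same bound on every split does not improve the worst-case order. Both conclusions also hold for the Kolmogorov distance.

**Limitations.** The constant produced by the proof is very large, so the theorem gives the order of growth but no usable numerical threshold. The approximating product law is obtained by minimization and has no explicit formula here. Each KacIM value still requires a nonconvex maximization, for which a local optimizer gives only a lower bound.

**Potential applications and future work.** Theorem 1 supports using $\kappa_\Sigma$ as a loss for learning independent representations, and Corollary 2 gives a guarantee under contamination. Natural next problems are to find a moderate constant, to compute the approximating law efficiently, and to prove a corresponding union bound for partitions into more than two groups.
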